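\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\ind}{\mathbf{1}}

\title{Empirical Degree Distribution of Random Interval Graphs: A One-Vertex Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree distribution test of randomness proposed by Gehlot and Laha rests on one theorem: the empirical degree distribution of a random interval graph (RIG) converges in probability to Scheinerman's limit law. The degrees are dependent, and existing arguments deal with this through the joint law of two degrees, mean-square estimates, or graph limit theory. In this paper, we give a proof that examines a single vertex. It consists of one triangle inequality, the strong law of large numbers and bounded convergence, and it does not use the auxiliary hypothesis of the original statement. The limit law is derived along the way, so no result about random graphs is assumed. A separate counting argument gives almost sure uniform convergence with an explicit error bound.
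\end{abstract}

\section{Introduction}
\label{intro}

A test of randomness needs a statistic whose behavior under mutual independence is known, whatever the distribution of the data. Random interval graphs (RIGs), introduced by \citet{scheinerman}, provide such statistics. The observations are paired into intervals, and two intervals are joined by an edge when they meet. The RIG-Degree Distribution (RIG-DD) test of \citet{gehlot} compares the empirical degree distribution $\hat F_n$ of this graph with a fixed distribution function $F^*$. It is justified by their main result (Theorem 3.1 of their paper), which says that $\hat F_n(x)\to F^*(x)$ in probability for each $x\in[0,1]$.

The law of large numbers cannot be applied to the degrees directly, because they are dependent and change with $n$. For instance, in a graph with two vertices the two degrees are always equal. The literature offers three ways around this obstacle.

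First, \citet{gehlot} use the second moment method. They control the mean of $\hat F_n(x)$ by Scheinerman's degree theorem and an auxiliary hypothesis. They control its variance by a separate theorem on the asymptotic independence of two degrees, which is proved through a case distinction and the Central Limit Theorem.

Second, the result follows, with almost sure convergence, from \citet[Section 2.5 and Example 7.4]{dhj13}. That deduction is brief, but it rests on two general theorems: the almost sure convergence of sampled graphs to their graph limit \citep{lovasz}, and the continuity of the degree distribution on the space of graph limits \citep[Theorem 4.2]{dhj08}. A more general almost sure result is given by \citet[Theorem 3.3]{delmas}.

Third, and closest to this paper, \citet[Theorem 5]{bickel} show for a general network model that the normalized degrees are close in mean square to certain i.i.d.\ latent variables, and obtain convergence in Mallows distance. Carried out for RIGs, this route needs a variance estimate for the degrees, convergence of the empirical law of the latent variables in Mallows distance, and a passage from that distance back to distribution functions.

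In this paper, we keep the i.i.d.\ comparison variables of the third approach, but we compare the \emph{indicators} that make up $\hat F_n(x)$ instead of the degrees themselves. At one fixed vertex, the two indicators are almost surely equal for all large $n$. By symmetry, this already proves the theorem. Thus, no variance, joint law of two degrees, metric on distributions or graph limit is needed. The convergence itself is known, and the contribution is the shorter proof.

Section \ref{RIG} sets up the model and computes $F^*$. Section \ref{one} proves the main theorem. Section \ref{uniform}, which is not needed for that proof, gives a uniform version. Section \ref{conclusion} concludes.

\section{Random Interval Graphs}
\label{RIG}

In this section, we fix the notation and record the one property of a random interval that we need.

Let $y_1,y_2,\ldots$ be i.i.d.\ with a continuous distribution function $F$, and put
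$$L_j=\min\{y_{2j-1},y_{2j}\},\qquad R_j=\max\{y_{2j-1},y_{2j}\},\qquad I_j=[L_j,R_j].$$
The RIG on the vertices $1,\ldots,n$ joins $i\neq j$ when $I_i\cap I_j\neq\emptyset$. Let $d_j$ be the degree of vertex $j$ in this graph, with the dependence on $n$ suppressed, and let
$$\hat F_n(x)=\frac1n\sum_{j=1}^n\ind(d_j\le xn).$$
The variables $F(y_i)$ are i.i.d.\ Uniform$[0,1]$. Almost surely they are distinct, and hence in the same order as the $y_i$, so they produce the same graph. We therefore assume that the $y_i$ are Uniform$[0,1]$.

A random interval misses a fixed interval $[a,b]\subseteq[0,1]$ exactly when both of its endpoints are below $a$ or both are above $b$. Thus, it meets $[a,b]$ with probability $1-a^2-(1-b)^2$. Define
$$p_j=1-L_j^2-(1-R_j)^2 .$$
Since $p_j$ depends only on $I_j$, the variables $p_1,p_2,\ldots$ are i.i.d. The quantity $\sqrt{1-p_j}$ is the \emph{radius} of $I_j$ in \citet{scheinerman}, and the next lemma is his; see also \citet[Section 4]{iliopoulos}. We include the proof for completeness.

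\begin{lemma}[Scheinerman 1988]
\label{area}
For $x\in[0,1]$, we have $P(p_1=x)=0$ and $P(p_1\le x)=F^*(x)$, where
$$F^*(x)=\begin{cases}
1-(1-x)\dfrac{\pi}{2}, & x\ge\frac12,\\[10pt]
1-(1-x)\left\{\dfrac{\pi}{2}-2\cos^{-1}\dfrac{1}{\sqrt{2-2x}}\right\}-\sqrt{1-2x}, & x<\frac12.
\end{cases}$$
\end{lemma}

\begin{proof}
The point $(L_1,1-R_1)$ has density $2$ on the triangle $T=\{(u,v):u,v\ge0,\ u+v\le1\}$, and $1-p_1$ is its squared distance from the origin. A circle has area zero, so $P(p_1=x)=0$. Also, $P(p_1\le x)=1-2\,\mathrm{area}(T\cap Q)$, where $Q$ is the quarter disc of radius $r=\sqrt{1-x}$ about the origin, of area $(1-x)\pi/4$.

The hypotenuse of $T$ is at distance $1/\sqrt2$ from the origin. If $x\ge\frac12$, then $Q\subseteq T$, which gives the first formula. If $x<\frac12$, the hypotenuse cuts off from $Q$ a circular segment of half-angle $\theta=\cos^{-1}(1/\sqrt{2-2x})\le\pi/4$. Its area is $r^2\theta-r^2\sin\theta\cos\theta=(1-x)\theta-\frac12\sqrt{1-2x}$, which gives the second formula.
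\end{proof}

\section{Convergence of the Degree Distribution}
\label{convergence}

Lemma \ref{area} identifies $F^*$ as the distribution function of the i.i.d.\ variables $p_j$. We now compare $\hat F_n$ with their empirical distribution function
$$H_n(x)=\frac1n\sum_{j=1}^n\ind(p_j\le x).$$

\subsection{The One-Vertex Proof}
\label{one}

\begin{thm}
\label{main}
For every $x\in[0,1]$, $E|\hat F_n(x)-F^*(x)|\to0$ as $n\to\infty$. In particular, $\hat F_n(x)\to F^*(x)$ in probability.
\end{thm}

\begin{proof}
The intervals are i.i.d., so the pairs $(d_j,p_j)$, $1\le j\le n$, all have the same distribution. Hence, by the triangle inequality,
\begin{equation}
\label{key}
E\bigl|\hat F_n(x)-F^*(x)\bigr|\le E\bigl|\ind(d_1\le xn)-\ind(p_1\le x)\bigr|+E\bigl|H_n(x)-F^*(x)\bigr|.
\end{equation}
Given $I_1$, the intervals $I_2,I_3,\ldots$ meet $I_1$ independently, each with probability $p_1$. By the strong law of large numbers, $d_1/n\to p_1$ almost surely. Since $P(p_1=x)=0$, the two indicators in \eqref{key} are almost surely equal for all large $n$. The strong law also gives $H_n(x)\to F^*(x)$ almost surely. Therefore, both terms on the right of \eqref{key} tend to $0$ by bounded convergence.
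\end{proof}

Theorem \ref{main} contains Theorem 3.1 of \citet{gehlot}. Their statement also assumes that $k(n)/n\to1$, where $k(n)$ counts the vertices $j$ for which $P(d_j\le xn)$ has settled within a given $\epsilon$ of $F^*(x)$. We have not used this hypothesis. Nor have we used Scheinerman's theorem that $P(d_j\le xn)\to F^*(x)$. Both follow from Theorem \ref{main}, because $P(d_j\le xn)=E[\hat F_n(x)]$ for all $j\le n$.

The individual steps have precedents. Conditioning on an interval goes back to \citet{scheinerman}. Passing to the limit by bounded convergence after conditioning appears in \citet[proof of Theorem 2.4]{gehlot} and, for sparse graphons, in \citet[Lemma 5]{lunde}. Coupling a symmetric system to an i.i.d.\ one and examining a single coordinate is a standard device in the study of propagation of chaos \citep{sznitman}. The saving comes from applying this device to the indicators in \eqref{key}, after which the dependence between degrees never has to be estimated.

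\subsection{A Uniform Version}
\label{uniform}

\citet{gehlot} point out that the Glivenko--Cantelli theorem does not apply to the degrees. However, it does apply to the endpoints, and this is enough to recover the almost sure convergence known from graph limit theory. Extend $F^*$ by $0$ to the left of $[0,1]$ and by $1$ to the right, and let
$$A_n(t)=\frac1n\sum_{i=1}^n\ind(R_i<t),\qquad B_n(t)=\frac1n\sum_{i=1}^n\ind(L_i>t).$$
Let $\Delta_n$ be the largest of the three numbers
$$\sup_{0\le t\le1}|A_n(t)-t^2|,\qquad \sup_{0\le t\le1}|B_n(t)-(1-t)^2|,\qquad \sup_{t\in\mathbb R}|H_n(t)-F^*(t)|.$$
These are the Kolmogorov--Smirnov statistics of the three i.i.d.\ samples $(R_i)$, $(L_i)$ and $(p_i)$. The strict inequality in $A_n$ does not affect the supremum, because $t^2$ is continuous.

\begin{thm}
\label{unif}
For every $n\ge1$,
$$\sup_{0\le x\le1}|\hat F_n(x)-F^*(x)|\le(1+\pi)\Delta_n+\frac{\pi}{2n}.$$
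Consequently, almost surely $\hat F_n\to F^*$ uniformly on $[0,1]$.
\end{thm}

\begin{proof}
An interval that misses $I_j$ lies entirely to its left or entirely to its right, so
$$d_j=n-1-nA_n(L_j)-nB_n(R_j).$$
Thus, $|d_j/n-p_j|\le\delta$ for all $j\le n$, where $\delta=2\Delta_n+1/n$. It follows that
$$F^*(x-\delta)-\Delta_n\le H_n(x-\delta)\le\hat F_n(x)\le H_n(x+\delta)\le F^*(x+\delta)+\Delta_n.$$
For $0\le s<t\le1$, the event $s<p_1\le t$ places $(L_1,1-R_1)$ in a quarter annulus of area $\pi(t-s)/4$, so it has probability at most $\pi(t-s)/2$. Hence $|F^*(x\pm\delta)-F^*(x)|\le\pi\delta/2$, and the bound follows. Finally, $\Delta_n\to0$ almost surely by the Glivenko--Cantelli theorem.
\end{proof}

The bound also gives a rate. By the Dvoretzky--Kiefer--Wolfowitz inequality with the constant of \citet{massart}, the Kolmogorov--Smirnov statistic of $n$ i.i.d.\ observations exceeds $\epsilon>0$ with probability at most $2e^{-2n\epsilon^2}$. A union bound over the three samples gives, for all $n\ge1$ and $\epsilon>0$,
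$$P\left(\sup_{0\le x\le1}|\hat F_n(x)-F^*(x)|>(1+\pi)\epsilon+\frac{\pi}{2n}\right)\le6e^{-2n\epsilon^2}.$$

\section{Conclusion}
\label{conclusion}

The convergence theorem behind the RIG-DD test does not require any study of the dependence between degrees. Inequality \eqref{key} reduces it to the law of large numbers, used once for the neighbors of a single vertex and once for the variables $p_j$. Counting the intervals on either side of a given interval further shows that the convergence is almost sure and uniform, with an error that is $O(n^{-1/2})$ in probability.

\end{document}
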